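# The Configuration Graph Is the Automaton: A Short Proof that DFA Prediction Is Complete for Logspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why should a device that reads its input once, with no work tape, be as hard to predict as an arbitrary logspace computation? Pitt and Warmuth proved that it is, and we give a simpler proof of their theorem. Label each step of a logspace machine with the position and the symbol that it reads, and make every missing transition a loop. The configuration graph is then a DFA, and repeating the list of (position, symbol) pairs of an input drives this DFA to the correct halting configuration. The proof needs no intermediate prediction problem, no separation of words by length, and no simulation of head movement. It also applies to NFAs and PDAs.

## 1 Introduction

In a *prediction problem*, an algorithm sees random words labelled by an unknown language and must guess the label of a fresh word. In the corresponding *evaluation problem*, a description of the language is supplied, and the task is only to test membership. Pitt and Warmuth [8, Theorem 12] showed that DFA prediction is complete among the prediction problems whose evaluation problems are in logspace. Kearns and Valiant [6] later used this reduction to prove that DFAs are unpredictable under cryptographic assumptions.

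The original proof builds a DFA whose position in a string of copies of $w$ tracks the input head of a Turing machine. Most of the construction serves to keep the two aligned. We observe that alignment is unnecessary. If every symbol arrives tagged with its position, a configuration can wait until the symbol it needs comes by. Waiting is a loop, so the automaton is just the configuration graph with loops added. It remains only to spell the tagged symbols in binary.

We prove the theorem as originally stated, with the same reducibility and for words of varying length. The only fact we use about logspace machines, beyond their definition, is that they have polynomially many configurations.

## 2 Background

The proof in [8] (see [9] for the journal version) has three parts.

1. The description of the language is built into a Turing machine. This gives a reduction to an intermediate prediction problem, to be composed with a second reduction.
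2. A header announces $|w|$, and the DFA branches to a separate automaton for each possible length.
3. That automaton follows the input head through copies of $w$, replacing each left move by $|w|-1$ right moves.

The textbook treatment [7, Chapter 7] starts from machines with a fixed input length and keeps the third part. A familiar alternative is to pass to a branching program and stretch each step over one whole copy of the input, much as Daniely and Shalev-Shwartz [5] do for the terms of a DNF formula. This also requires a common length and a layout aligned with the copies. The proof below needs neither, and it has none of the three parts above.

Its ingredients are old. Repeating the input is the idea of Pitt and Warmuth, who point to a related device of Sudborough [10]. Viewing a configuration graph as a branching program goes back to Cobham [4]. Dividing a logspace computation between the owners of two inputs is used in the garden-hose model [3]. Tagging symbols with positions for a receiver without memory appears, for example, in the equality protocol of [1]. The argument that each pass gains at least one step is the usual analysis of the Bellman–Ford algorithm [2]. Our contribution is only their combination into a proof of this theorem, which we have not seen elsewhere.

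## 3 Definitions

The definitions are those of [8]. Fix finite alphabets $\Sigma$ and $\Gamma$. Write $\Sigma^{[m]}$ for the set of words over $\Sigma$ of length at most $m$.

**Definition 1** *A* prediction problem *consists of a set $R\subseteq\Gamma^*$ of representations and a language $c(r)\subseteq\Sigma^*$ for each $r\in R$. Its* evaluation problem *is $E(R)=\{(r,w): r\in R,\ w\in c(r)\}$. The class $\mathcal R_{\mathcal{LOG}}$ consists of those $R$ for which $E(R)$ is decidable in deterministic logspace.*

In $R_{DFA}$, a representation lists the start state, accepting states and transitions of a DFA over $\Sigma$, and $c(r)$ is the language accepted. The problems $R_{NFA}$ and $R_{PDA}$ are defined likewise.

**Definition 2** *We write $R\trianglelefteq R'$ if there are maps $f:\Sigma^*\times\mathbb N\times\mathbb N\to\Sigma^*$ and $g:R\times\mathbb N\to R'$ such that, whenever $r\in R$, $|r|\le s$ and $w\in\Sigma^{[m]}$:*

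1. *$w\in c(r)$ iff $f(w,s,m)\in c(g(r,m))$;*
2. *$f(w,s,m)$ is computable in time polynomial in $|w|$, $s$ and $m$;*
3. *$|g(r,m)|$ is bounded by a polynomial in $|r|$ and $m$.*

*A member of a class of prediction problems is* prediction-complete *for the class if every member reduces to it in this sense.*

Finally, $R$ is *predictable* if some polynomial time algorithm does the following for every $r\in R$ with $|r|\le s$ and every distribution on $\Sigma^{[m]}$. Given $s$, $m$, $\epsilon$ and $\mathrm{poly}(s,m,1/\epsilon)$ independent random words labelled by $c(r)$, it labels a further random word with error probability at most $\epsilon$.

## 4 Automata Prediction

**Theorem 3 (Pitt and Warmuth)** *$R_{DFA}$ is prediction-complete for $\mathcal R_{\mathcal{LOG}}$.*

Let $R\in\mathcal R_{\mathcal{LOG}}$, and let $T$ be a logspace machine deciding $E(R)$, with read-only input tape $\vdash r\,\#\,w\dashv$. Number the cells so that $\#$ is in cell $0$. For $0\le i\le |w|+1$, let $w_i$ be the symbol in cell $i$, an element of $\Delta=\Sigma\cup\{\#,\dashv\}$. The *tagged form* of $w$ is

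$$\hat w=(0,w_0)(1,w_1)\cdots(|w|+1,\,w_{|w|+1}).$$

A *configuration* $C$ records the control state, the work tape and the head positions, but not the input. Let $i(C)$ be the position of the input head, or $0$ if that position is negative.

Fix $r$ and $m$. Let $Q$ be the set of configurations that occur in the computations of $T$ on the inputs $(r,w)$ with $w\in\Sigma^{[m]}$. The space bound gives $|Q|\le p(|r|+m)$, where $p$ is a polynomial with nonnegative integer coefficients that depends only on $T$.

**Definition 4** *The DFA $M$ has state set $Q$ and alphabet $\{0,\dots,m+1\}\times\Delta$. It starts in the initial configuration, and its accepting states are the configurations in which $T$ halts and accepts. For every $w\in\Sigma^{[m]}$ and every step $C\to C'$ of the computation on $(r,w)$, put*

$$\delta\big(C,\,(i(C),w_{i(C)})\big)=C'.$$

*All remaining transitions are loops.*

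These assignments do not conflict. Since $r$ is fixed, $C$ and $w_{i(C)}$ determine the symbol under the input head, and hence determine $C'$.

**Lemma 5** *If $w\in\Sigma^{[m]}$ and $N\ge|Q|$, then $M$ accepts $\hat w^N$ iff $w\in c(r)$.*

**Proof:** Let $C_0,\dots,C_\ell$ be the computation of $T$ on $(r,w)$. It halts, so it repeats no configuration, and $\ell<N$. For $j<\ell$, the letter of $\hat w$ tagged $i(C_j)$ takes $C_j$ to $C_{j+1}$, and the other letters of $\hat w$ fix $C_j$. Every letter fixes $C_\ell$. Thus each copy of $\hat w$ moves $M$ at least one step along the computation until it reaches $C_\ell$, where it stays. □

**Proof of Theorem 3:** As in [8], assume that $0,1\in\Sigma$.[^1] We rewrite the letters of $M$ in binary. Identify $\Delta$ with $\{0,\dots,d-1\}$ and the letter $(i,a)$ with the number $di+a$, so that the letters are $0,\dots,K-1$ with $K=d(m+2)$. Let $h$ be the homomorphism $k\mapsto1^k0$, and put

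$$f(w,s,m)=h(\hat w)^{\,p(s+m)}.$$

Let $g(r,m)$ encode the DFA with state set $Q\times\{0,\dots,K-1\}$ and transitions

$$(C,k)\xrightarrow{\ 1\ }(C,\,(k+1)\bmod K),\qquad (C,k)\xrightarrow{\ 0\ }(\delta(C,k),\,0).$$

Any other letters of $\Sigma$ act as loops. The start state and accepting states are those of $M$, paired with $0$.

The word $h(k)$ takes $(C,0)$ to $(\delta(C,k),0)$, so this DFA accepts $h(x)$ iff $M$ accepts $x$. When $|r|\le s$ we have $p(s+m)\ge|Q|$, so Lemma 5 gives condition 1 of Definition 2. The word $f(w,s,m)$ has length at most $(m+2)K\,p(s+m)$ and can be written down directly, which gives condition 2. The DFA has at most $K\,p(|r|+m)$ states, which gives condition 3. Hence $R\trianglelefteq R_{DFA}$.

Finally, $E(R_{DFA})$ is in logspace, because a constant number of pointers suffices to check that $r$ encodes a DFA and to run it on $w$. One pointer marks the next letter of $w$, and one marks the name of the current state in $r$. The others search $r$ for the matching transition, comparing names symbol by symbol. □

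[^1]: If $\Sigma=\{a\}$, every prediction problem reduces to $R_{DFA}$. Take $f(w,s,m)=w$, and let $g(r,m)$ be a chain of states $0,\dots,m$, ending in a loop, in which state $j$ accepts iff $a^j\in c(r)$.

**Corollary 6** *If $R_{DFA}$ is predictable, then so is every problem in $\mathcal R_{\mathcal{LOG}}$.*

**Proof:** Apply $f$ to the training words and the test word, keeping the labels. The results are independent draws from one distribution on words of polynomial length, labelled by the polynomial size DFA $g(r,m)$. Run the DFA predictor on them, with these polynomial bounds as its parameters, and return its answer. □

The same construction gives the remaining cases of [8, Theorem 16].

**Theorem 7 (Pitt and Warmuth)** *Suppose that $E(R)$ is accepted by a nondeterministic machine $T$ in logarithmic space and polynomial time. Then $R\trianglelefteq R_{NFA}$. If $T$ is also allowed a pushdown store, not counted in the space bound, then $R\trianglelefteq R_{PDA}$.*

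**Proof:** Assume that $T$ accepts by final state and never removes its bottom stack marker. Define $Q$ as before, using all computations and omitting the stack from configurations. Choose $p$ to bound the running time as well. Each step $C\to C'$ on an input $(r,w)$ contributes to $M$ a transition labelled $(i(C),w_{i(C)})$, which carries the stack test and stack operation of that step, if any. Add at every state, on every letter, a loop that leaves the stack unchanged. Let $N=p(s+m)$.

If $T$ accepts $(r,w)$, then $M$ accepts $\hat w^N$ by making one step of an accepting computation in each copy of $\hat w$ until that computation ends, and looping otherwise.

Conversely, consider a contributed transition out of $C$ whose label occurs in $\hat w$. It is a legal move of $T$ on $(r,w)$ even if another word contributed it, because at $C$ both inputs show $T$ the same symbol. Deleting the added loops from an accepting run on $\hat w^N$ therefore leaves an accepting computation of $T$.

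The passage to $\Sigma$ and the size bounds are as before. Reading $1$ increments $k$ and leaves the stack alone. Reading $0$ performs any transition of $M$ on the letter $k$ and resets $k$ to $0$. □

## 5 Conclusion

The completeness of DFA prediction rests on two facts: a logspace machine has few configurations, and each step consults one input cell. The proof never asks how the head moves. Indeed, Lemma 5 holds with the same proof if the head may jump to any cell, or if the letters within each copy of $\hat w$ are permuted arbitrarily.

One counter remains, in the passage to a binary alphabet. It only decodes $1^k0$, and it would be the same for any DFA with $K$ letters. The price of the simplification is that a tagged copy of $w$ has quadratic rather than linear length, which does not matter for polynomial reductions.

## References

[1] S. Arunachalam and S. Podder. Communication memento: Memoryless communication complexity. arXiv:2005.04068, 2020.

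[2] R. Bellman. On a routing problem. *Quart. Appl. Math.*, 16:87–90, 1958.

[3] H. Buhrman, S. Fehr, C. Schaffner, and F. Speelman. The garden-hose model. In *Innovations in Theoretical Computer Science*, 2013. arXiv:1109.2563.

[4] A. Cobham. The recognition problem for the set of perfect squares. In *7th Annual Symposium on Switching and Automata Theory*, pages 78–87, 1966.

[5] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. arXiv:1404.3378, 2014.

[6] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41(1):67–95, 1994.

[7] M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory.* MIT Press, 1994.

[8] L. Pitt and M. K. Warmuth. Reductions among prediction problems: On the difficulty of predicting automata. In *3rd Annual Conference on Structure in Complexity Theory*, pages 60–69, 1988.

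[9] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comp. Sys. Sci.*, 41(3):430–467, 1990.

[10] I. H. Sudborough. On tape-bounded complexity classes and multihead finite automata. *J. Comp. Sys. Sci.*, 10:62–76, 1975.
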